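# One Attention Head Needs Nearly Cubic Width to Approximate Sparse Distributed Memory in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Bricken and Pehlevan showed that the read weights of Kanerva's Sparse Distributed Memory (SDM) resemble a softmax. We determine how wide one Attention head, with arbitrary query and key embeddings, must be to reproduce these weights to constant error on every list of patterns. We treat binary SDM with a neuron at every $n$-bit address and a radius $d$ that is a fixed fraction of $n$. Suppose there are at most $m$ patterns, with $m\to\infty$ and $\log m=o(n)$. Suppose also that some pattern lies within $\lambda d$ of the query, where $\lambda<2$ is fixed and $\lambda d\le n/2$. Then the optimal width is $n^{3+o(1)}(\log m)^{\kappa}$, where $\kappa=0$ for $\lambda\le1$ and $\kappa=\pi/\arccos(\lambda-1)-2$ for $\lambda>1$. If the head must be accurate wherever the SDM read is defined, then for $d\le n/3$ and $n^2\le m\le 2^n$ the optimal width is $\exp(n^{1/2+o(1)})$.

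## Introduction

SDM weights each stored pattern by the size of the intersection of two Hamming balls, one around the pattern and one around the query [2]. Bricken and Pehlevan [1] observed that this "circle intersection" decays roughly exponentially with distance. Attention [3] on normalized $n$-dimensional vectors, with a fitted inverse temperature $\beta$, therefore behaves much like SDM. They support this with a normal approximation and with retrieval experiments, and they list the inexact exponential among the limitations of their work.

We ask how far this approximation can be improved. A Transformer can pass each address through any network before taking inner products, and it can use a wider head. With enough width it can match SDM to any accuracy.

We find the width required, up to a factor $n^{o(1)}$, for one head, worst-case lists of subexponential length, and a radius proportional to $n$ (Sections 1 and 2). As soon as the number of patterns is unbounded, width $n^{3-o(1)}$ is necessary, even when every pattern is close to the query. Below this width there are inputs on which Attention and SDM confidently retrieve different patterns (Section 3). Width $n^{3+o(1)}$ is sufficient when some pattern is within one radius of the query, which is the range on which [1] fits $\beta$. Beyond this range the cost also grows with the number of patterns, with an exponent that we determine exactly (Section 4). We then discuss related work (Section 5) and limitations (Section 6). Complete proofs are in the Appendix.

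## 1 Review of SDM and Attention

Addresses are vectors in $\{0,1\}^n$, and $|x-y|$ denotes Hamming distance. SDM writes each pattern's pointer to the neurons within distance $d$ of its address. It reads from the neurons within distance $d$ of the query. As in the Attention setting of [1], we place a neuron at every address.

Let $\mathcal I(k)$ be the number of points common to two balls of radius $d$ whose centers are $k$ apart. For a query $x$ and pattern addresses $y_1,y_2,\dots$, the read averages the pointers with weights

$$W^{\rm SDM}_\mu=\frac{\mathcal I(|x-y_\mu|)}{\sum_\nu \mathcal I(|x-y_\nu|)}\tag{1}$$

and then takes a bitwise majority. The read is defined exactly when some pattern lies within $2d$ of the query.

An Attention head of **width** $D$ is a pair of arbitrary maps $\phi,\psi:\{0,1\}^n\to\mathbb R^D$. Its weights are

$$W^{\rm Att}_\mu=\frac{e^{L(x,y_\mu)}}{\sum_\nu e^{L(x,y_\nu)}},\qquad L(x,y)=\langle\phi(x),\psi(y)\rangle .\tag{2}$$

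Equivalently, the logit matrix $L$ is any matrix of rank at most $D$. This covers every choice of temperature, normalization and tokenwise preprocessing.

### 1.1 The Approximation Problem

We require (1) and (2) to be within total variation distance $\epsilon$ for every query $x$ and every list of at most $m$ addresses that contains an address within $\lambda d$ of $x$. Addresses may repeat. We call $\lambda$ the **reach**, and write $D^*$ for the least width that meets the requirement. The error condition says that, for all binary pointers, the two outputs differ by at most $\epsilon$ in each coordinate before the majority is taken.

Throughout, $\epsilon\in(0,1)$ and a rational $a\in(0,1/2)$ are fixed, and $n\to\infty$ through values for which $d=an$ is an integer.

## 2 The Width at Which Attention Approximates SDM

**Theorem 1.** *Fix $0<\lambda<2$ with $\lambda a\le 1/2$. If $m\to\infty$ and $\log m=o(n)$, then*

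$$D^*=n^{3+o(1)}(\log m)^{\kappa(\lambda)},\qquad 
\kappa(\lambda)=\begin{cases}0,&\lambda\le1,\\[1mm] \dfrac{\pi}{\arccos(\lambda-1)}-2,&\lambda>1.\end{cases}$$

The exponents depend on neither $a$ nor $\epsilon$. With polynomially many patterns the width is $n^{3+o(1)}$ at every reach covered by the theorem. With $\log m=n^{1-o(1)}$, its exponent is $3$ up to reach $1$, equals $4$ at reach $3/2$, and diverges as the reach tends to $2$. At reach $2$, polynomially many patterns already rule out polynomial width.

**Theorem 2.** *Let $\lambda=2$, $a\le1/3$ and $n^2\le m\le2^n$. Then*

$$\exp\big(\Omega(\sqrt{n/\log n})\big)\le D^*\le\exp\big(O(\sqrt n\log^2n)\big).$$

Both results come from the shape of $\log\mathcal I$. At relative distance $t=|x-y|/n$ bounded away from $2a$, it equals $nF(t)$ up to an additive constant and an error $O(\log n)$, where

$$F(t)=-\int_{2a}^{2-2a}\frac{w(u)}{u-t}\,du,\qquad w(u)=\tfrac12\big(1-2a-|u-1|\big).\tag{3}$$

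Integrating by parts twice gives

$$F'(t)=\tfrac12\log\Big(1-\frac{(1-2a)^2}{(1-t)^2}\Big),\qquad Q(t)F''(t)=-(1-2a)^2,\tag{4}$$

with $Q(t)=(2a-t)(1-t)(2-2a-t)$. A fitted temperature replaces $F$ by a line. By (3), however, every derivative of $F$ is negative on $[0,2a)$, and this produces the factor $n^3$. The singularity at $t=2a$, where the balls separate, produces $\kappa$.

## 3 Narrow Heads Retrieve the Wrong Pattern

The lower bounds use only lists made of copies of two addresses, both within reach. If the head is too narrow, then on some such list SDM gives 99% of its weight to one address and Attention gives 99% to the other. In the autoassociative setting they return different patterns.

A head that avoids these failures must give equidistant keys the same logit up to $O(1)$, although its logits vary over a range of order $n$. Handling exponentially many addresses at relative precision $1/n$ suggests a width of $n\cdot n^2$. Two obstacles stand in the way of a proof. Each query may use its own slightly wrong function of distance in place of $F$, and the logits of distant pairs may be arbitrarily large in magnitude.

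Low rank removes both. It forces most rows of $L$ to be smooth functions of distance (Appendix B.2), and it limits how fast entries can grow outside the range where they are controlled (Appendix B.3). To obtain $\kappa$, we combine submatrices of $L$ into a low-rank matrix $M$ that approximates $F''(t)$ within reach. By (4), the matrix $Q(t)M+(1-2a)^2$ is small within reach. At $t=2a$ it equals $(1-2a)^2$, whatever $M$ does there. The growth bound turns this contrast into a bound on the rank.

## 4 Gaussian Features Attain the Bound

Put $b=\lambda a$. The matching head averages functions of Gaussian projections $\langle g,x-y\rangle$. If a function of $t$ is analytic and bounded by $\sigma$ on a slight enlargement of the complex disc $|t-b|\le b$, these features reproduce it on $[0,b]$ at width about $n\sigma^2$. A penalty on large projections keeps distant patterns from receiving weight (Appendix C.1).

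The singularity $2a$ enters this disc exactly when $\lambda$ exceeds $1$. From then on, $F$ must be replaced by a function that is close to it on $[0,b]$ and larger elsewhere in the disc. An explicit choice matches the lower bound (Appendix C.2).

For moderate $m$, the cubic cost arises because the head does not know how far away the nearest pattern is. If that one number is supplied, the map of [1] needs only a small change.

**Proposition 3.** *Fix $\lambda<2$, and let $m\to\infty$ with $\log m=o(\sqrt n)$. Append a parity bit to each address and encode it as a normalized sign vector. If the nearest pattern is at distance $t_0n\in[\sqrt n,\lambda d]$, then cosine Attention with $\beta=-\frac{n+1}{2}F'(t_0)$ is within $o(1)$ of SDM in total variation.*

## 5 Related Work

The closest work is [1], which introduced the comparison but gives no uniform error bound or lower bound on width. Kanerva [2] studied the circle intersection, and Chou [4] established the exponential capacity of SDM. Modern Hopfield Networks use the softmax by design, so their correspondence with Attention is exact [5].

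Work on linear Attention bounds the rank of the weight matrix [6, 7, 8], whereas our question concerns the rank of its logarithm. Limits imposed by head width are known for other tasks [9, 10, 11].

Entrywise low-rank approximation of smooth kernels is studied in [12, 13]. For entire functions of exponential type, the bounds of [13] give rank $O(n^3\log n)$ on $2^n$ points at precision $1/n$. They do not cover $F$, whose singularity lies inside the range of distances. The lower bounds of [14, 16, 17] concern matrices that are approximated at every entry, while here only nearby pairs are controlled, and only up to a row-dependent error.

Several ingredients are borrowed. Raising entries to a high power to gain a logarithmic factor is Alon's argument [14]. Extracting a low-degree polynomial from a trace norm bound is Razborov's [16]. Rank reduction by sampling is standard [15], as are random projection features [18] and maximum-volume bases. Our use of Markov's inequality follows [21]. Complex-analytic bounds on extrapolation give sharp exponents in [19, 20]. To our knowledge, the growth bound of Appendix B.3 and the one-sided construction of Appendix C.1 are new.

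## 6 Discussion

The results are consistent with the experiments of [1]. When one pattern is much closer than the others, any rapidly decaying weight selects it. The models separate when patterns compete for weight.

*Limitations.* Our theorems are asymptotic and give no numerical bound at $n=64$. They concern one head, worst-case lists with repeats allowed, and binary SDM with all $2^n$ neurons. They do not cover several heads or layers, and Proposition 3 suggests that depth could help. We have not determined the $n^{o(1)}$ factor or the width for bounded $m$.

## 7 Conclusion

Under the assumptions of Theorem 1, one Attention head can approximate SDM uniformly, and at reach at most one the optimal width is $n^{3+o(1)}$. At larger reach the width gains an explicit power of $\log m$, set by the distance at which the two Hamming balls separate.

## References

[1] T. Bricken, C. Pehlevan. Attention approximates sparse distributed memory. NeurIPS, 2021.

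[2] P. Kanerva. *Sparse Distributed Memory*. MIT Press, 1988.

[3] A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

[4] P. A. Chou. The capacity of the Kanerva associative memory is exponential. NIPS, 1987.

[5] H. Ramsauer et al. Hopfield networks is all you need. ICLR, 2021.

[6] K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.

[7] V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427.

[8] Y. Sui, J. Zhang, Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150.

[9] S. Bhojanapalli et al. Low-rank bottleneck in multi-head attention models. ICML, 2020.

[10] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.

[11] N. Amsel, G. Yehudai, J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153.

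[12] M. Udell, A. Townsend. Why are big data matrices approximately low rank? *SIAM J. Math. Data Sci.*, 2019.

[13] S. Budzinskiy. When big data actually are low-rank, or entrywise approximation of certain function-generated matrices. arXiv:2407.03250.

[14] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.

[15] N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. STOC, 2013.

[16] A. Razborov. Quantum communication complexity of symmetric predicates. *Izv. Math.*, 2003.

[17] R. Jayaram, H. Lin, V. Mirrokni, D. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393.

[18] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.

[19] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.

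[20] L. Demanet, A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 2019.

[21] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.

[22] J. Indritz. An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.*, 1961.

# Appendix

We take $n$ large and write $b=\lambda a$. Positive constants $c,C$ and implied constants may depend on all fixed parameters.

## A Preliminaries

### A.1 The Circle Intersection

Let $T_j=\binom{2j}{j}\binom{n-1-2j}{d-j}$ and $q(t)=1-(1-2a)^2/(1-t)^2$.

**Lemma 1.** *Write $t=2j/n$.*

*(a) $\mathcal I(2j)=\sum_{i=j}^dT_i$, and $\mathcal I(2j-1)=\mathcal I(2j)$ for $j\ge1$.*

*(b) For $0\le j<d$, the ratio $\mathcal I(2j+2)/\mathcal I(2j)$ is at most $1-c$ and is $\Theta((d-j)/n)$.*

*(c) Uniformly for $0\le j\le d$,*
$$\log\mathcal I(2j)=\log T_j-\log(1-q(t))+e_j+o(1).$$

*(d) For fixed $b_1<2a$, uniformly for $t\le b_1$,*
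$$\log\mathcal I(2j)=C_n+nF(t)+H(t)-\tfrac12\sum_{i=1}^j\tfrac1i+e'_j+o(1).$$

*Here $C_n$ does not depend on $j$. The continuous function $H$ and the sequences $e_j,e'_j\to0$ do not depend on $n$.*

*Proof.* (a) Let $|x-y|=k$, and obtain $y'$ from $y$ by flipping a coordinate $i$ with $x_i=y_i$. Replacing $y$ by $y'$ removes from the intersection the points $z$ with $z_i=x_i$, $|z-y|=d$ and $|z-x|\le d$. After flipping coordinate $i$, the points it adds are those with $z_i=x_i$, $|z-y|=d$ and $|z-x|\le d-1$. So $\mathcal I(k)-\mathcal I(k+1)$ counts the $z$ with $z_i=x_i$ and $|z-x|=|z-y|=d$. This is $T_{k/2}$ for even $k\le 2d$ and $0$ otherwise. Finally, $\mathcal I(2d+1)=0$.

(b) For $i<d$,
$$\frac{T_{i+1}}{T_i}=\frac{2i+1}{2i+2}\cdot\frac{4(d-i)(n-1-d-i)}{(n-1-2i)(n-2-2i)}=\frac{2i+1}{2i+2}\big(q(2i/n)+O(1/n)\big).$$
This is $\Theta((d-i)/n)$, and it is at most $1-c$ because $q\le q(0)<1$ on $[0,2a]$. Hence $\mathcal I(2j)=\Theta(T_j)$, and (b) follows.

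(c) Put $\pi_{jk}=\prod_{i=j}^{j+k-1}\frac{2i+1}{2i+2}$. Geometric domination gives, uniformly in $j$,
$$\mathcal I(2j)/T_j=\sum_{k\ge0}\pi_{jk}q(t)^k+o(1).$$
Set $e_j=\log\big[(1-q(0))\sum_k\pi_{jk}q(0)^k\big]$. For $j\le\sqrt n$ the claim holds because $t\to0$. For $j>\sqrt n$ it holds because $\pi_{jk}\to1$ as $j\to\infty$ for each $k$.

(d) Apply Stirling's formula to $T_j$. The factor $4^{-j}\binom{2j}j$ contributes $-\frac12\sum_{i\le j}1/i$, a constant, and a sequence tending to zero. The remaining factor contributes a constant depending on $n$, a continuous function of $t$, an error $o(1)$, and $n$ times
$$t\log2+(1-t)\log(1-t)-(a-\tfrac t2)\log(a-\tfrac t2)-(1-a-\tfrac t2)\log(1-a-\tfrac t2).$$
By (4), this expression has derivative $F'(t)$. ∎

### A.2 Standard Tools

*Markov's inequality.* A polynomial of degree $K$ on an interval of length $\ell$ satisfies $\|p'\|_\infty\le2K^2\|p\|_\infty/\ell$. Consequently, if every point is within $\ell/(4K^2)$ of a point of the interval where $|p|\le B$, then $\|p\|_\infty\le2B$.

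*Bernstein's approximation theorem.* Let $f$ be analytic and bounded by $B$ inside the Bernstein ellipse of parameter $\varrho>1$ around an interval. Then some polynomial of degree $K$ is within $2B\varrho^{-K}/(\varrho-1)$ of $f$ on the interval.

*Two-constants theorem.* Let a polynomial $G$ satisfy $|G|\le B_1$ on the unit disc and $|G|\le B_0$ on $[0,1]$. Then for $-1<\theta<0$,
$$|G(\theta)|\le B_0^{\omega(\theta)}B_1^{1-\omega(\theta)},\qquad \omega(\theta)=\frac2\pi\arcsin\frac{1+\theta}{1-\theta}.\tag{5}$$
This is the maximum principle for $\log|G|$, since $\operatorname{Re}\omega$ is the harmonic measure of the slit in the disc slit along $[0,1)$.

*Trace norm.* We have $\|M\|_*\le\sqrt{\operatorname{rank}M}\,\|M\|_F$. In any orthonormal basis, the absolute values of the diagonal entries of $M$ sum to at most $\|M\|_*$.

*Sampling.* Say that a matrix indexed by $n$-bit or $(n+1)$-bit strings has *weight* at most $\sigma$ if it equals $\sigma\,\mathbb E[f(x)g(y)]$ for random functions $f,g$ with values in $[-1,1]$. Weight is subadditive, and submultiplicative under entrywise products. The matrix $|x-y|/n$ has weight $O(1)$. For $u\in[0,1]$, the matrix
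$$u^{|x-y|}=\prod_i\Big(\tfrac{1+u}2+\tfrac{1-u}2(-1)^{x_i}(-1)^{y_i}\Big)$$
has weight at most $1$.

**Lemma 2.** *A matrix of weight at most $\sigma$ is entrywise within $\eta$ of a matrix of rank $O(1+n\sigma^2/\eta^2)$.*

*Proof.* Average independent copies of $\sigma f(x)g(y)$, and apply Hoeffding's inequality with a union bound over the entries. ∎

## B The Lower Bound in Theorem 1

Suppose the bound fails. Along a subsequence, $\log m=n^{\gamma+o(1)}$ for some $\gamma\in[0,1]$, and there are valid heads of width at most $n^\Delta$ for a fixed $\Delta$ with $1\le\Delta<3+\gamma\kappa(\lambda)$. We derive a contradiction.

### B.1 What Two Addresses Force

Fix an integer $A$ with $(A-1)/(A+1)>\epsilon$.

**Lemma 3.** *Let $L$ be the logit matrix of a valid head of reach $\lambda\le2$. Suppose $|x-y|\le|x-y'|\le\lambda d$, and that $s=\mathcal I(|x-y|)/\mathcal I(|x-y'|)$ is at most $m/(4A)$. Then*
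$$|L(x,y)-L(x,y')-\log s|\le\log(2A^2).$$

*Proof.* Let $E=L(x,y)-L(x,y')-\log s$. On a list of copies of $y$ and $y'$, Attention's odds for $y$ are $e^E$ times SDM's.

With $2A$ copies of $y$ and $\lceil s\rceil$ of $y'$, SDM's odds lie in $[A,2A]$. Attention's must exceed $1/A$, so $e^E>1/(2A^2)$. With one copy of $y$ and $A\lceil s\rceil$ of $y'$, SDM's odds lie in $[1/(2A),1/A]$. Attention's must be below $A$, so $e^E<2A^2$. Both lists have length at most $4As\le m$. ∎

Since $b<2a$, Lemma 1(b) shows that Lemma 3 applies to any two even distances at most $bn$ that differ by at most $c\log m$. Define
$$\hat L(x,y)=\frac{L(x,y)-L(x,x)}n+F(0),$$
which has rank $O(n^\Delta)$. Consider pairs at even distance $tn\le bn$. Entries of $\hat L$ in the same row and at the same distance differ by $O(1/n)$. Chaining $O(n/\log m)$ comparisons and using Lemma 1(d) also gives
$$|\hat L(x,y)-F(t)|\le\delta:=\frac C{\log m}+\frac{C\log n}n .\tag{6}$$
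Note that $\delta\to0$ and $\delta=n^{-\gamma+o(1)}$.

### B.2 Most Rows Are Smooth

**Lemma 4.** *Let $3N\le n$ and $0<\xi\le B$, and let $M$ be a matrix on $\{0,1\}^n$ of rank at most $D$. On pairs at even distance at most $2N$, suppose that $|M|\le B$ and that entries in the same row and at the same distance differ by at most $\xi$. Then for at least $9/10$ of all $x$ there is a polynomial $p_x$ of degree $O(\log(nDB/\xi))$ with*
$$|M(x,y)-p_x(j)|\le2\xi\quad\text{whenever }|x-y|=2j,\ \ N/2\le j\le N.$$

*Proof.* Let $\Gamma=\{000,011,101,110\}^N\times\{0\}^{n-3N}$. This is a subgroup of the cube, and an element with $j$ nonzero blocks has Hamming weight $2j$. Restrict the rows and columns of $M$ to one coset of $\Gamma$. The restriction has trace norm at most $\sqrt D\,B|\Gamma|$.

Let $\Pi_s$ be the orthogonal projection onto the characters of $\Gamma$ that are nontrivial on exactly $s$ blocks. Averaging over shifts with exactly $j$ nonzero blocks is the operator $\sum_s\mathcal K_s(j)\Pi_s$, where
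$$\mathcal K_s(j)=\mathbb E\,(-1/3)^{|S\cap J|}=\sum_{i\le s}\binom si(-4/3)^i\binom ji\Big/\binom Ni .$$
Here $S,J\subseteq[N]$ are independent uniform sets of sizes $s$ and $j$. So $\mathcal K_s$ is a polynomial of degree at most $s$. For $j\ge N/2$, Maclaurin's inequality gives
$$|\mathcal K_s(j)|\le\mathbb E\,3^{-|S\cap J|}\le\Big(1-\frac{2j}{3N}\Big)^s\le(2/3)^s.$$

The mean of row $x$ over the points of the coset at distance $2j$ is $\mu_x(j)=\sum_s\mathcal K_s(j)(M\Pi_s)(x,x)$. Let $p_x$ be the part of this sum with $s\le K$. For $N/2\le j\le N$,
$$\sum_x|\mu_x(j)-p_x(j)|\le\Big\|M\sum_{s>K}\mathcal K_s(j)\Pi_s\Big\|_*\le\sqrt D\,B|\Gamma|(2/3)^K .$$
Sum over $j$ and choose $K$ with $N\sqrt D\,B(2/3)^K\le\xi/10$. Then $9/10$ of the rows in each coset have $|\mu_x(j)-p_x(j)|\le\xi$ for all these $j$. Every entry of row $x$ at distance $2j$, inside the coset or not, is within $\xi$ of $\mu_x(j)$. ∎

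Apply Lemma 4 to $\hat L$ with $N=\lfloor bn/2\rfloor$ and $\xi=C/n$, and call the resulting rows *smooth*. Fix $b_0\in(b/2,b)$, a small $\eta>0$, and an integer $J\ge2/\eta$.

On a fixed interval around $b_0$ inside $(b/2,b)$, Bernstein's theorem approximates $F$ within $1/n$ in degree $O(\log n)$. So on a smooth row, at even distances in this interval, $\hat L=F+E_x+O(1/n)$ for a polynomial $E_x(t)$ of degree $O(\log n)$. By (6), $E_x=O(\delta)$ on a grid of spacing $2/n$. Markov's inequality then gives $\|E_x^{(i)}\|_\infty=O(\delta\log^{2i}n)$ for $i\le J$.

Let $f_x$ be the Taylor polynomial of $E_x$ at $b_0$ of degree $J-1$. Its coefficients are at most $\delta\log^{O(1)}n$. On smooth rows, at even distances,
$$\hat L(x,y)=F(t)+f_x(t)+O(1/n)\qquad\text{when }|t-b_0|=O(n^{-\eta}).\tag{7}$$

Below we embed a smaller cube into the rows and columns of $\hat L$. Adding one uniformly random string to all embedded addresses preserves distances and makes each row uniform. We may therefore assume that $9/10$ of the embedded rows are smooth.

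### B.3 A Growth Bound for Low-Rank Matrices

For $x,y\in\{\pm1\}^N$ write $\rho=\langle x,y\rangle/N$. Let $\rho_*$ be a value that $\rho$ attains.

**Lemma 5.** *Let $B$ be an entrywise nonnegative matrix on $\{\pm1\}^N$ of rank at most $R$, where $\rho_0>0$ and $400R^2\le e^{\rho_0^2N/2}$. Suppose $B\le U$ wherever $|\rho|\le\rho_0$, and $B\ge1$ on at least $9/10$ of the pairs with $\rho=\rho_*$.*

*(a) Then $1\le4(N+1)\sqrt R\,U$.*

*(b) Suppose also that $-1<\rho_*<0$, and that $B\le V$ wherever $\rho\ge-\rho_0$, with $V\ge U$. Then, with $\omega=\omega(\rho_*)$,*
$$1\le4(N+1)\,V^{\omega}(\sqrt R\,U)^{1-\omega}.$$

*Proof.* We first control the entries on which nothing is assumed. Sample uniform columns $y_1,\dots,y_{10R}$. Call a column *good* if it is a linear combination of at most $R$ sampled columns with coefficients in $[-1,1]$. Call a row $x$ *good* if $|\rho(x,y_i)|\le\rho_0$ for all $i$.

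Among any $10R+1$ columns, choose a basis of their span of maximum volume. By Cramer's rule it expresses each of the others with coefficients in $[-1,1]$. By exchangeability, a fresh uniform column is therefore bad with probability at most $1/10$. A uniform row is bad with probability at most $20Re^{-\rho_0^2N/2}\le1/10$.

Fix a sample for which the fractions of bad rows and bad columns sum to at most $1/5$, and set those rows and columns to zero. The resulting matrix $B'$ has rank at most $R$ and satisfies $0\le B'\le RU$ everywhere. Its mean square entry is at most $U^2+2R^2U^2e^{-\rho_0^2N/2}\le2U^2$.

With $\chi_S(x)=\prod_{i\in S}x_i$, define
$$G(\theta)=4^{-N}\sum_{x,y}B'(x,y)\prod_i(1+\theta x_iy_i)=4^{-N}\sum_S\theta^{|S|}\chi_S^{\mathsf T}B'\chi_S .$$
For complex $|\theta|\le1$ we have $|G(\theta)|\le2^{-N}\|B'\|_*\le2\sqrt R\,U$.

For real $\theta\in[-1,1]$, $G(\theta)$ is the mean of $B'$ over $\theta$-correlated pairs. When $\theta=\rho_*$, the event $\rho=\rho_*$ is the mode of a binomial and has probability at least $1/(N+1)$. Conditioned on it, the pair is uniform among such pairs and both marginals are uniform. So $G(\rho_*)\ge(9/10-1/5)/(N+1)$, which proves (a).

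For $\theta\in[0,1]$, Hoeffding's inequality gives $0\le G(\theta)\le V+RUe^{-\rho_0^2N/2}\le2V$. Now (b) follows from (5). ∎

Applying Lemma 5 to a high entrywise power gains a factor of almost $n$ in the rank.

**Lemma 6.** *Let $N=\Theta(n)$, $0<\eta<1/4$ and $\Delta\ge1$. Let $Z(x,y)=Q_1(\rho)M(x,y)+z_1$, where $Q_1$ is a polynomial of degree at most $3$, $z_1$ is a number, and $\operatorname{rank}M=O(n^\Delta)$. Suppose that on $9/10$ of the rows, $Z=O(n^{-u})$ wherever $|\rho|\le n^{-\eta}$, and $|Z|\ge c$ wherever $\rho=\rho_*$.*

*(a) Then $\Delta\ge1+2u-12\eta$.*

*(b) Suppose also that on these rows $Z=O(n^{-v})$ wherever $\rho\ge-n^{-\eta}$, with $v\le u$. If $-1<\rho_*<0$ and $\omega(\rho_*)\to\omega<1$, then*
$$\Delta\ge1+2u+\frac{2\omega}{1-\omega}\,v-12\eta .$$

*Proof.* Take an even $k=\Theta(n^{1-3\eta})$. Let $B=(Z/c)^k$ entrywise on the given rows, and $B=0$ on the others. Factor $M$ through $D=O(n^\Delta)$ column features. Each row of $B$ lies in the span of the products of a monomial of degree at most $k$ in these features and a multilinear monomial of degree at most $3k$ in $y$. So we may take
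$$R=\Big\lceil\Big(\frac{e(D+k)}k\Big)^k\Big(\frac{eN}{3k}\Big)^{3k}\Big\rceil\le n^{k(\Delta-1+12\eta+o(1))}.$$
Since $\log R=o(n^{1-2\eta})$, Lemma 5 applies with $\rho_0=n^{-\eta}$, $U=(Cn^{-u})^k$ and $V=(Cn^{-v})^k$. Take logarithms, divide by $k\log n$, and let $n\to\infty$. In case (b) this gives
$$0\le-v\omega+(1-\omega)\big(\tfrac12(\Delta-1+12\eta)-u\big).$$
In case (a) it gives the same inequality with $\omega=0$. ∎

### B.4 The Cubic Factor

For $x\in\{\pm1\}^N$, let $\bar x\in\{0,1\}^{2N}$ encode each sign as $01$ or $10$. Then $\bar x$ has Hamming weight $N$, and $|\bar x-\bar y|=N(1-\rho)$ is even.

Choose an even $N$ with $JN=b_0n+O(1)$. Let $X(x)$ consist of $J$ copies of $\bar x$. For $0\le i\le J$, let $Y_i(y)$ consist of $i$ copies of $\bar y$. Pad both with zeros to length $n$, which is possible because $b_0<1/2$. Their distance is the even number $JN-iN\rho$. Define
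$$Z(x,y)=\sum_{i=0}^J(-1)^i\binom Ji\hat L\big(X(x),Y_i(y)\big),$$
a matrix of rank $O(n^\Delta)$.

This is a $J$th finite difference in the distance, with step $N\rho/n$. On a smooth row with $|\rho|\le n^{-\eta}$, we may use (7). The difference annihilates the polynomial term, and $F$ contributes $O(|\rho|^J)=O(n^{-2})$. Hence $Z=O(1/n)$ there.

When $\rho=1$, (3), (6) and the mean value theorem for finite differences give
$$|Z|\ge(N/n)^J\min_{[0,b]}|F^{(J)}|-2^J\delta\ge c .$$
Lemma 6(a), with $u=1$ and $\rho_*=1$, yields $\Delta\ge3-12\eta$. Since $\eta$ is arbitrary, $\Delta\ge3$. This is the required contradiction unless $\lambda>1$ and $\gamma>0$.

### B.5 Reach Beyond One Radius

Now let $\lambda>1$, $\gamma>0$ and $\Delta\ge3$. Choose $b_0\in(a,b)$, noting that $a>b/2$.

Put $f_x=0$ on rows that are not smooth. The matrix $f_x(|x-y|/n)$ has weight at most $\delta\log^{O(1)}n=o(1)$. By Lemma 2 it is within $1/n$ of a matrix of rank $O(n^3)$. Subtract that matrix from $\hat L$ to obtain $L^*$, of rank $O(n^\Delta)$. By (6) and (7), on smooth rows and at even distances,
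$$|L^*-F(t)|\le n^{-\gamma+o(1)}\ \text{ for }t\le b,\qquad L^*-F(t)=O(1/n)\ \text{ for }|t-b_0|=O(n^{-\eta}).\tag{8}$$

Take $N=\lfloor b_0n\rfloor$, and take $h=\Theta(n^{-\eta})$ with $hn$ an even integer. Set $X(x)=(\bar x,0,\dots,0)$ and $Y_i(y)=(\bar y,1^{ihn},0,\dots,0)$ for $0\le i\le J+1$. Their distance is the even number $(t+ih)n$, where $t=(N/n)(1-\rho)$.

Choose constants $\alpha_i$ with $\sum_i\alpha_ip(i)=p''(0)$ for all polynomials $p$ of degree at most $J+1$. By Taylor's theorem, $h^{-2}\sum_i\alpha_iF(t+ih)=F''(t)+O(h^J)$ on $[0,b]$, and $h^J=O(n^{-2})$. Define
$$M(x,y)=h^{-2}\sum_i\alpha_iL^*\big(X(x),Y_i(y)\big),\qquad Z=Q(t)M+(1-2a)^2 .$$

If $\rho\ge-n^{-\eta}$, then every $t+ih$ is at most $b$. If $|\rho|\le n^{-\eta}$, then every $t+ih$ is within $O(n^{-\eta})$ of $b_0$. So by (4) and (8), $Z$ satisfies the two upper bounds in Lemma 6 with $u=1-3\eta$ and $v=\gamma-3\eta$.

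Let $\rho_*=1-2d/N$. This value is attained, and it lies in $(-1,0)$ because $a<b_0<2a$. It corresponds to $t=2a$, where $Q(t)=0$ and $Z=(1-2a)^2$. Also $(1+\rho_*)/(1-\rho_*)\to b_0/a-1$, so (5) gives $2\omega/(1-\omega)=\kappa(b_0/a)$. By Lemma 6(b),
$$\Delta\ge3+(\gamma-3\eta)\,\kappa(b_0/a)-18\eta .$$
Letting $\eta\to0$ and $b_0\to b$ gives $\Delta\ge3+\gamma\kappa(\lambda)$, a contradiction. ∎

## C The Upper Bound in Theorem 1

Append a parity bit to every address. This rounds each distance up to an even number, and by Lemma 1(a) it leaves $\mathcal I$ unchanged. In this section, $t=2j/n\le2$ denotes the new distance divided by $n$.

### C.1 Gaussian Features with a One-Sided Guarantee

**Lemma 7.** *Fix $v_0\in(0,1)$ and $s>0$, and put $v=v_0+st$. Let $P(\theta)=\sum_kc_k\theta^k$ have real coefficients with $\sum_k|c_k|\sqrt{2k+1}\le\sigma$, where $n\le\sigma\le n^{O(1)}$. Then there is a matrix $M$ of rank at most $n\sigma^2\log^{O(1)}n$ such that, uniformly,*
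$$M=P(1-v)+o(1)\ \ \text{if }v\le1,\qquad M\le P(1-v)+o(1)\ \ \text{if }1\le v\le2,\qquad M\le-\sigma\ \ \text{if }v\ge2.$$

*Proof.* Let $Z_v\sim N(0,v)$. The probabilists' Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_{2k}(Z_v)=(2k-1)!!\,(v-1)^k$, and $|\mathrm{He}_k(z)|\le\sqrt{k!}\,e^{z^2/4}$ for real $z$ [22]. Define
$$h(z)=\sum_kc_k(-1)^k\frac{\mathrm{He}_{2k}(z)}{(2k-1)!!}.$$
Since $(2k)!\le(2k+1)((2k-1)!!)^2$, we have $|h(z)|\le\sigma e^{z^2/4}$. By dominated convergence, $\mathbb Eh(Z_v)=P(1-v)$ for $v<2$.

*The penalty.* Put $\Lambda=\log^2n$, define $z_0>0$ by $e^{z_0^2/4}=\sigma\Lambda^2$, and set $A=\Lambda\sigma e^{z_0^2/4}=\sigma^2\Lambda^3$. Then $z_0^2=\Theta(\log n)$. Let $\tilde h$ equal $h$ on $[-z_0,z_0]$ and $-A$ elsewhere, so that $|\tilde h|\le A$. As $v$ stays in a fixed compact subset of $(0,\infty)$,
$$p(v):=\Pr[|Z_v|>z_0]=\Theta\big(z_0^{-1}e^{-z_0^2/2v}\big),\qquad Ap(1)\le1/\Lambda .$$

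If $v\le2-z_0^{-2}$, then $1/v-1/2\ge1/(4z_0^2)$, and the Gaussian tail bound gives
$$\mathbb E\big[|h(Z_v)|;\,|Z_v|>z_0\big]\le C\sigma z_0\,e^{z_0^2/4-z_0^2/2v}=O(z_0^2/\Lambda)\,Ap(v).$$
If $v\ge2-z_0^{-2}$, then on $[-z_0,z_0]$ the function $e^{z^2/4-z^2/2v}$ is at most a constant times its value at $z_0$. The same bound therefore holds for $\mathbb E[|h(Z_v)|;\,|Z_v|\le z_0]$, and also $Ap(v)\ge c\Lambda\sigma/z_0\gg\sigma$. Thus
$$\mathbb E\tilde h(Z_v)=\begin{cases}P(1-v)-(1+o(1))Ap(v),&v\le2-z_0^{-2},\\ -(1+o(1))Ap(v),&v\ge2-z_0^{-2}.\end{cases}\tag{9}$$
With $v^*=\max(v,1)$, the second moment satisfies
$$\mathbb E\tilde h(Z_v)^2\le C\sigma^2z_0\,e^{z_0^2/2-z_0^2/2v^*}+A^2p(v)\le2A^2p(v^*).\tag{10}$$

*One feature.* Let $h_*(z)=\mathbb E\tilde h(z+Z_{v_0})$. Draw $g\sim N(0,(s/n)I_{n+1})$ and set
$$Y(x,y)=\mathbf 1\{|\langle g,x\rangle|\le\log n\}\;h_*\big(\langle g,x\rangle-\langle g,y\rangle\big).$$
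The variable $\langle g,x-y\rangle$ has variance $st$, and the indicator vanishes with probability $e^{-\Omega(\log^2n)}$. So $\mathbb EY=\mathbb E\tilde h(Z_v)+o(1)$ and $|Y|\le A$. By Jensen's inequality, (10) also bounds $\mathbb EY^2$.

The function $h_*$ is entire, and $|h_*(z)|\le Ae^{1/(2v_0)}$ for $|\operatorname{Im}z|\le1$. Group the nonzero rows of $Y$ by the integer $i$ nearest to $\langle g,x\rangle$. There are $O(\log n)$ groups. In each, expand $h_*$ about $i-\langle g,y\rangle$ in powers of $\langle g,x\rangle-i$. By Cauchy's estimate, $O(\log n)$ terms give error at most $1/n$. So every realization of $Y$ is within $1/n$ of a matrix of rank $O(\log^2n)$.

*Averaging.* Average $\lceil nA\Lambda\rceil$ independent copies of $Y$. By Bernstein's concentration inequality and a union bound, some outcome has every entry within
$$C\big(\sqrt{Ap(v^*)/\Lambda}+1/\Lambda\big)\le\tfrac14Ap(v^*)+O(1/\Lambda)$$
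of its mean. Replace each copy by its low-rank approximation to obtain $M$, which has the stated rank.

For $v\le1$, both this deviation and $Ap(v)$ are $o(1)$. For $v\ge1$, the penalty in (9) exceeds the deviation up to $o(1)$. For $v\ge2-z_0^{-2}$ we get $M\le-\sigma$, and $-\sigma\le P(1-v)$ whenever $v\le2$. This proves all three claims. ∎

### C.2 An Analytic Replacement for $F$

Fix $b_1\in(b,2a)$ close to $b$ and a small $\tau>0$, and put $R=b_1+4\tau$. The map
$$\zeta(t)=\frac{R+b_1-t}{R-b_1+t}$$
sends the disc $|t-b_1|<R$ to the right half-plane, $[0,b_1]$ into $[1,\infty)$, and $[b_1,2]$ into $(-1,1]$.

For real $k\ge1$, let $S(t)=\cosh(k\arccos\zeta(t))$. The function $\arccos$ changes sign across $(1,\infty)$ and $\cosh$ is even, so $S$ is analytic in the disc. It has three further properties.

- In the disc, $|\operatorname{Re}\arccos\zeta|\le\pi/2$, so $|S|\le e^{k\pi/2}$.
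- On $[0,b_1]$, write $\zeta=\cosh z$. Then $S=\cos kz$, so $|S|\le1$ and $|S'|\le Ck^2$.
- On $(b_1,2]$, write $\zeta=\cos\vartheta$. Then $(\log S)'=k\tanh(k\vartheta)\,|\zeta'|/\sin\vartheta\ge ck$.

Let $\vartheta_*=\arccos\zeta(2a)>0$, so that $S(u)\ge\frac12e^{k\vartheta_*}$ for $2a\le u\le 2$. Define
$$\tilde F(t)=-\int_{2a}^{2-2a}w(u)\,\frac{1-S(t)/S(u)}{u-t}\,du .$$
The singularity at $t=u$ is removable, so $\tilde F$ is analytic in the disc. Choose $k$ by $e^{k\vartheta_*}=\log m\cdot\log^3n$. Then $k\to\infty$ and $k=O(\log n)$.

*Accuracy.* On $[0,b_1]$ we have $\tilde F-F=S(t)\int\frac{w(u)}{S(u)(u-t)}du$. Hence
$$|\tilde F-F|+|\tilde F'-F'|\le Ck^2e^{-k\vartheta_*}=o(1/\log m)\quad\text{on }[0,b_1].\tag{11}$$

*Distant pairs.* Let $t\in[b_1,2]$. The bound on $(\log S)'$, and the fact that $(1-e^{-ckz})/z$ decreases on $\mathbb R$, give
$$\frac{1-S(t)/S(u)}{u-t}\ge\frac{1-e^{-ck(u-t)}}{u-t}\ge\frac{1-e^{-ck(u-b_1)}}{u-b_1}.$$
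Therefore
$$\tilde F(t)\le F(b_1)+o(1)\quad\text{on }[b_1,2].\tag{12}$$

*Size.* Let $t$ be complex with $|t-b_1|\le b_1+2\tau$. If $|u-t|\ge\tau$, bound the integrand directly. Otherwise the segment from $t$ to $u$ stays at distance at least $\tau$ from the boundary of the disc, and $|S'|\le e^{k\pi/2}/\tau$ on it. Together these give
$$|\tilde F(t)|\le C\big(1+e^{k(\pi/2-\vartheta_*)}\big).\tag{13}$$

### C.3 Assembling the Head

Apply Lemma 7 with $v=(\tau+t)/(b_1+\tau)$ and $P(\theta)=n\tilde F(b_1-(b_1+\tau)\theta)$, so that $P(1-v)=n\tilde F(t)$. By (13) and Cauchy's estimate we may take $\sigma=Cn(1+e^{k(\pi/2-\vartheta_*)})$, with $C\ge|F(b_1)|$. The resulting matrix $M$ has rank at most
$$n^3\log^{O(1)}n\cdot(\log m)^{\max(0,\ \pi/\vartheta_*-2)}.\tag{14}$$
It equals $n\tilde F(t)+o(1)$ for $t\le b_1$. By (12), it is at most $nF(b_1)+o(n)$ for $t\ge b_1$.

Next we add the lower-order terms of Lemma 1(d), to a fixed total accuracy $\eta$ on $t\le b_1$. By Weierstrass's theorem, $H$ is uniformly close to a polynomial in $t$. Since $e'_j\to0$, it is likewise uniformly close to a polynomial in $2^{-j}$. Both have weight $O(1)$. Moreover,
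$$\sum_{i=1}^j\frac1i=\int_0^{1-n^{-2}}\frac{1-u^j}{1-u}\,du+O(1/n),$$
and this integral has weight $O(\log n)$. Lemma 2 gives a correction matrix of rank $O(n\log^2n)$ whose entries are all $O(\log n)$. Let $L$ be $M$ plus this correction.

Fix a query and a list, and let $\ell_0\le bn+1$ be the smallest distance. Call a pattern *near* if its distance is at most $\ell_0+C_1\log m$, where $C_1$ is a large constant. Since $\log m=o(n)$, near patterns have $t<b_1$. By (11), $L-\log\mathcal I$ is within $\eta+o(1)$ of a common value on all near patterns.

Now take a pattern at distance $\ell$ that is not near. We claim that in both models its weight is at most $m^{-2}$ times that of a nearest pattern. For SDM this follows from Lemma 1(b). For Attention with $\ell\le b_1n$, Lemma 1(b) and (11) show that the logit is lower by at least $c(\ell-\ell_0)-O(1)\ge2\log m$. For $\ell>b_1n$, it is lower by at least $n(F(b)-F(b_1))-o(n)\ge2\log m$.

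The total variation distance is therefore at most $e^{2\eta+o(1)}-1+2/m$, which is below $\epsilon$ for small $\eta$. As $b_1\to b$ and $\tau\to0$, we have $\zeta(2a)\to\lambda-1$, so the exponent in (14) tends to $\kappa(\lambda)$. This completes the proof of Theorem 1. ∎

*Proof of Proposition 3.* Define near patterns as above. Since $\log m=o(\sqrt n)$ and $\ell_0\ge\sqrt n$, Lemma 1(d) and Taylor's theorem give
$$\log\mathcal I(\ell)-\log\mathcal I(\ell_0)=F'(t_0)(\ell-\ell_0)+o(1)$$
on near patterns. The cosine at distance $\ell$ is $1-2\ell/(n+1)$, so $F'(t_0)(\ell-\ell_0)$ is exactly the difference of the Attention logits. Because $F'(t_0)\le F'(0)<0$, the remaining patterns carry total weight at most $1/m$ in both models. ∎

## D Proof of Theorem 2

*Lower bound.* By Lemma 1(b), $\mathcal I(2j)/\mathcal I(2j+2)=O(n)$ for all $j<d$. Since $m\ge n^2$, Lemma 3 applies to all equal or consecutive even distances up to $2d$. In particular, $L(x,y)-L(x,x)=O(n)$ at these distances.

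Apply Lemma 4 to this matrix with $N=d$ and $\xi=O(1)$. For some row we obtain a polynomial $p$ of degree $K=O(\log(nD^*))$ such that
$$f(j):=p(j)-p(j+1)=\log\frac n{d-j}+O(1)\qquad\text{for integers }d/2\le j<d .$$
On these integers $|f|\le2\log n$. For a large constant integer $C_2$ we have $f(d-1)-f(d-C_2)\ge1$, so $|f'|\ge1/C_2$ somewhere in $[d/2,d-1]$.

Either $K\ge c\sqrt n$, or Markov's inequality gives $|f|\le4\log n$ on the whole interval and hence $1/C_2\le CK^2(\log n)/n$. In both cases $K=\Omega(\sqrt{n/\log n})$, and the lower bound follows.

*Upper bound.* Append parity bits as in Appendix C. The function
$$\log T_j=\log\frac{\Gamma(2j+1)\,\Gamma(n-2j)}{\Gamma(j+1)^2\,\Gamma(d-j+1)\,\Gamma(n-d-j)}$$
extends analytically, with size $O(n\log n)$, to the region $-\frac14\le\operatorname{Re}j\le d+\frac14$, $|\operatorname{Im}j|\le n$. This region contains a Bernstein ellipse of $[0,d]$ with parameter $1+c/\sqrt n$. So some polynomial $p_0$ of degree at most $K=\lceil C\sqrt n\log n\rceil$ is within $1/n$ of $\log T_j$ on $[0,d]$.

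Let $z(j)$ be the Chebyshev polynomial of degree $K$ evaluated at $2j/d-1$. Enlarge $C$ so that $z(j)\ge n^4$ for $j\ge d+1$. Since $|p_0|\le n^2$ on $[0,d]$, the extremal property of Chebyshev polynomials gives $|p_0(j)|\le n^2z(j)$ for $j\ge d$. Hence $p=p_0-z^2/n$ is within $2/n$ of $\log T_j$ for $0\le j\le d$, and is at most $-n^6$ for $j\ge d+1$.

The matrix $p(|x-y|/2)$ has rank at most $(n+2)^{2K}=\exp(O(\sqrt n\log^2n))$. As in Appendix C.3, the other two terms of Lemma 1(c) can be added to any fixed accuracy $\eta$, with rank $O(n)$ and bounded entries. The resulting logits are within $\eta+o(1)$ of $\log\mathcal I\ge0$ wherever $\mathcal I>0$, and are at most $-n^5$ elsewhere. As $m\le2^n$, the total variation distance is at most $e^{2\eta}-1+o(1)$, which is below $\epsilon$ for small $\eta$. ∎
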